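# A short convergence proof for accelerated iterated filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accelerated iterated filtering (Nguyen, 2018) feeds a biased estimate of the score into the accelerated gradient method of Ghadimi and Lan. Its main theorem gives convergence bounds for convex and nonconvex objectives under general step sizes. We prove this theorem without auxiliary lemmas. Two one-step inequalities are added in the nonconvex case, three in the convex case, and each sum telescopes. We also prove the accompanying rates under weaker conditions on the bias, without a bounded parameter space and, in the nonconvex case, for arbitrary averaging weights. Two examples show that certain misprints in the original statements must be corrected.

## 1. Introduction

Many partially observed Markov process (POMP) models are easy to simulate although their likelihood cannot be evaluated. Iterated filtering (Ionides et al., 2006, 2011) fits such models by perturbing the parameter and reading an approximate score off a particle filter. Doucet et al. (2013) and Nguyen and Ionides (2017) bounded the bias of approximations of this kind. Nguyen (2018) combined them with the variant of Nesterov's (1983) method due to Ghadimi and Lan (2016). Theorem 3 of that paper, its main result, extends the Ghadimi–Lan bounds to biased gradients. Its Theorem 4 gives rates for particular step sizes.

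The proofs we know for general step sizes are Nguyen's and, for exact gradients, that of Ghadimi and Lan. They treat the nonconvex case in the same way. The recursion for the gap between two sequences of iterates is solved in terms of all past gradients. An identity turns the solution into a weighted average, Jensen's inequality is applied to it, and a double sum is then reordered. The same treatment of the gap appears in recent work (Yu and Lin, 2026, Lemma 4.2). The method is also studied in a 2021 University of Mississippi dissertation (egrove.olemiss.edu/etd/1997), whose proofs we have not seen.

We instead carry the squared gap inside a potential function. Potentials of the form "objective plus a squared distance" go back at least to Zavriev and Kostyuk (1993). Defazio (2020), Gupta et al. (2023) and Brown (2025) use them for related momentum methods, and Brown's is the closest in form to ours. Weights defined by a backward recursion were used by Reddi et al. (2016) for variance reduction. Our one-step estimates of the objective are those of Ghadimi and Lan, with Nguyen's error terms. For convex objectives we use the classical potential (see Bansal and Gupta, 2017) and claim no new idea. Convex rates under weighted summability of the errors are known for related schemes (Schmidt et al., 2011; Aujol and Dossal, 2015).

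This note makes three contributions. First, the main theorem is proved with its exact constants by comparing consecutive iterates only. Both lemmas of the original proof, the solved recursion, the many-term Jensen inequality and the double sum disappear. Second, we prove the nonconvex rate on the whole stated range of step sizes and for all averaging weights. The original argument covers one family of weights and part of that range. Third, we show that the corrections needed in the convex statements cannot be avoided.

Section 2 recalls where the bias comes from. Section 3 states the algorithm and the theorems, Section 4 examines the printed statements, and Section 5 concludes. The proofs are in the Appendix and do not depend on Section 4.

## 2. Background of iterated filtering

Let $\ell(\theta)$ be the log likelihood of data $y^*$. Replace $\theta$ by a random parameter $\breve\Theta=\theta+\tau Z$, where $Z$ is symmetric with covariance $\Sigma$. Under smoothness and tail conditions, Doucet et al. (2013) show that
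$$
\tau^{-2}\Sigma^{-1}\,\mathbb E\big(\breve\Theta-\theta\mid y^*\big)=\nabla\ell(\theta)+O(\tau^2).
$$
Iterated filtering estimates such conditional means by sequential Monte Carlo, so its gradient estimates are biased.

This serves only as motivation. Below we minimize $f=-\ell$, and the gradient errors $\epsilon_k$ are arbitrary vectors. When they are random, the results apply to each realization that satisfies the hypotheses.

## 3. Convergence of the accelerated inexact gradient method

Let $\Theta\subseteq\mathbb R^d$ be a convex set containing the iterates, for instance $\mathbb R^d$ itself.

**Assumption 1.** The function $f$ has an $L$-Lipschitz gradient on $\Theta$ and attains its minimum at $x^*\in\Theta$.

Integration along a segment gives
$$
f(v)\le f(u)+\langle\nabla f(u),v-u\rangle+\tfrac L2\|v-u\|^2,\qquad u,v\in\Theta. \tag{3.1}
$$
We write $x_k,y_k,z_k$ for Nguyen's $\theta_k,\theta_k^{md},\theta_k^{ag}$.

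**Algorithm 1 (accelerated inexact gradient).** Take $z_0=x_0$, step sizes $\beta_k,\lambda_k>0$, and weights $\alpha_1=1$ and $\alpha_k\in(0,1)$ for $k\ge2$. For $k=1,2,\dots$, set
$$
\begin{aligned}
y_k&=(1-\alpha_k)z_{k-1}+\alpha_kx_{k-1}, & g_k&=\nabla f(y_k)+\epsilon_k,\\
x_k&=x_{k-1}-\lambda_kg_k, & z_k&=y_k-\beta_kg_k .
\end{aligned}
$$

Put $\Gamma_1=1$ and $\Gamma_k=(1-\alpha_k)\Gamma_{k-1}$ for $k\ge2$. Nguyen also imposes the following condition, which our two theorems do not need.

**Assumption 2.** The set $\Theta$ is bounded and $\sum_k\lambda_k\|\epsilon_k\|\le A<\infty$.

**Theorem 1** (Theorem 3 of Nguyen, 2018). *Let Assumption 1 hold and let $N\ge1$.*

*a) Suppose that*
$$
C_k:=1-L\lambda_k-\frac{L(\lambda_k-\beta_k)^2}{2\lambda_k\alpha_k\Gamma_k}\sum_{j=k}^N\Gamma_j>0,\qquad 1\le k\le N.
$$
*Then, with $B=\sum_{k=1}^N\lambda_k\|\epsilon_k\|\,\|g_k\|$,*
$$
\min_{k\le N}\|g_k\|^2\le\frac{f(x_0)-f(x^*)+B}{\sum_{k=1}^N\lambda_kC_k}. \tag{3.2}
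$$

*b) Suppose that $f$ is convex, that $\alpha_k\lambda_k\le\beta_k<1/L$, and that $\alpha_k/(\lambda_k\Gamma_k)$ is nonincreasing. Put*
$$
e_k=\|\epsilon_k\|\big(\beta_k\|g_k\|+\alpha_k\|x_{k-1}-x^*\|\big),\qquad
R=\frac{\|x_0-x^*\|^2}{2\lambda_1}+\sum_{k=1}^N\frac{e_k}{\Gamma_k}.
$$
*Then*
$$
\min_{k\le N}\|g_k\|^2\le\frac{2R}{\sum_{k=1}^N\Gamma_k^{-1}\beta_k(1-L\beta_k)},\qquad
f(z_N)-f(x^*)\le\Gamma_NR. \tag{3.3}
$$

Particular step sizes give explicit rates.

**Theorem 2** (extension of Theorem 4 of Nguyen, 2018). *Let Assumption 1 hold and let $\beta_k=\beta:=1/(2L)$. Write*
$$
m_N=\min_{k\le N}\big(\|g_k\|^2+\|\nabla f(y_k)\|^2\big).
$$

*a) If $\beta\le\lambda_k\le(1+1/k)\beta$ and $\sum_k\|\epsilon_k\|^2<\infty$, then $m_N=O(1/N)$ for every choice of the weights $\alpha_k$.*

*b) Let $f$ be convex, let $0\le\delta\le1$, and take*
$$
\alpha_k=1-(1-1/k)^{1+\delta},\qquad \lambda_k=c\,\big(k^{1+\delta}-(k-1)^{1+\delta}\big).
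$$
*Here $c>0$ is arbitrary if $\delta<1$, and $0<c\le1/(8L)$ if $\delta=1$. If $\|\epsilon_k\|=O(k^{-1-\delta-\delta_1})$ for some $\delta_1>0$, then*
$$
m_N=O(N^{-2-\delta}),\qquad f(z_N)-f(x^*)=O(N^{-1-\delta}).
$$

*In particular, a point with $\|\nabla f\|^2\le\varepsilon$ is reached within $O(1/\varepsilon)$ iterations in case a), and within $O(\varepsilon^{-1/(2+\delta)})$ iterations in case b).*

The following remarks compare these statements with the printed ones.

1. **Conventions.** The original paper speaks of maximizing $\ell$, but its updates and proofs minimize the objective, so we use $f=-\ell$. Its last update is printed with $\theta^{md}_{k-1}$. Its proof uses $\theta^{md}_k$, as do Ghadimi and Lan.

2. **Theorem 1a.** The printed $C_k$ has $\sum_j1/\Gamma_j$ where its proof has $\sum_j\Gamma_j$. Since $\Gamma_j\le1$, our statement implies the printed one. The printed $B$ is an unspecified finite constant. Under Assumption 2 ours is at most $A\max_{k\le N}\|g_k\|$, which is bounded in $N$ when the errors are bounded. With the printed $C_k$, even this proviso can be dropped (Section 4.3).

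3. **Theorem 1b.** The printed bounds have $\|x_{k-1}-x_0\|$ where their proof gives $\|x_{k-1}-x^*\|$. Both are false as printed (Section 4.1). The leading term in our bound on $f(z_N)-f(x^*)$ is half the printed one.

4. **Theorem 2a.** Our condition on the errors follows from Assumption 2, because $\lambda_k\ge\beta$. It also follows from $\|\epsilon_k\|=O(1/k)$. The printed iteration count is $O(1/\varepsilon^2)$.

5. **Theorem 2b.** The original requires the faster decay $\|\epsilon_k\|=O(k^{-2-\delta-\delta_1})$. The weights $\alpha_k$, the factor $c$ and the restriction $\delta\le1$ come from its proof. The printed value $c=1$ is covered for every $\delta<1$, and can fail for $\delta=1$ (Section 4.2).

## 4. Examples and the printed statements

### 4.1. The distance in the convex bounds

Let $f(0)=0$ and $f'(u)=\max(-1,\min(u,1))$ on $\mathbb R$, so that $L=1$ and $x^*=0$. For a large integer $t$, put $n=t^2$, $N=t^3$ and $x_0=2N$. Choose the weights and errors so that
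$$
(\Gamma_k^{-1},\,g_k)=
\begin{cases}
(k^2,\ (-1)^k), & k\le n,\\
(n^2+(k-n)/N,\ 1), & n<k\le N.
\end{cases}
$$
Take $\beta_k=1/2$ and $\lambda_k=\alpha_k/(8\Gamma_k)$. The hypotheses of Theorem 1b hold.

We have $\lambda_k=(2k-1)/8$ for $k\le n$ and $\lambda_k=1/(8N)$ afterwards, so $|x_k-x_0|\le n$. By induction, $y_k$ and $z_k$ are within $n+k/2\le N$ of $x_0$. All iterates therefore lie in $[N,3N]$, where $f'=1$. Hence $|\epsilon_k|\le2$ for $k\le n$, and $\epsilon_k=0$ afterwards.

If $e_k$ is defined with $x_0$ in place of $x^*$, then $\sum_ke_k/\Gamma_k\le3t^6$. Also $|x_0-x^*|^2/\lambda_1=32t^6$, $\Gamma_N\le t^{-4}$ and $\sum_k\Gamma_k^{-1}\ge t^7-t^6$. The two printed bounds would give $1=O(1/t)$ and $t^3-\frac12=O(t^2)$, which are false.

### 4.2. The step size at $\delta=1$

Take $c=\delta=1$ and $x_0=1$. Put $s_k=(-1)^{k-1}$ and run the updates with $g_k=2s_k/(2k-1)$. Induction gives
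$$
x_k=(-1)^k,\qquad y_k=\frac{s_k}{k}-\frac{\beta T_k}{k^2},\qquad T_k=\sum_{j<k}j^2g_j .
$$
Here $T_{k+2}-T_k=O(1)$, so $T_k=O(k)$. As $\beta\to0$ we thus have, uniformly in $k$,
$$
y_k=\frac{s_k}{k}\big(1+O(\beta)\big),\qquad
\frac{g_k-g_{k+2}}{y_k-y_{k+2}}=\frac{4k(k+2)}{(2k-1)(2k+3)}\big(1+O(\beta)\big).
$$
Fix $L=1/(2\beta)\ge3$ so large that each $y_k$ has the sign $s_k$ and all these slopes lie in $(0,3]$. Let $f'$ interpolate the points $(y_k,g_k)$ linearly, with $f'(0)=0$ and slope $L$ outside $[y_2,y_1]$.

Then $f$ is convex and satisfies Assumption 1, the errors vanish, and the iterates are bounded. However, $\min_{k\le N}|g_k|^2=4/(2N-1)^2$ is not $O(N^{-3})$.

### 4.3. The constant $B$ under the printed condition

With the printed $C_k$ and Assumption 2, the constant in (3.2) can be taken independent of $N$. This is clear if the printed condition holds for only finitely many $N$. Otherwise $\sum_{j=k}^N1/\Gamma_j\to\infty$ forces $\lambda_k=\beta_k$ for every $k$, so $y_k=x_{k-1}$ and $C_k=1-L\lambda_k$.

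In that case put $v_k=\|\nabla f(y_k)\|$ and $K=\sup_kv_k<\infty$. Summing (3.1) along the iterates, with $\|g_k\|^2\le2v_k^2+2\|\epsilon_k\|^2$, gives
$$
\sum_{k\le N}\lambda_kC_kv_k^2\le f(x_0)-f(x^*)+KA+LA^2.
$$
The number $m=\min_{k\le N}\|g_k\|$ satisfies $m\le v_k+\|\epsilon_k\|$, hence $m^2\le v_k^2+2m\|\epsilon_k\|$. Since $m\le\|g_1\|$, the bound (3.2) holds with $B=A(K+LA+2\|g_1\|)$.

## 5. Conclusion

Each half of the convergence theorem behind accelerated iterated filtering follows from the change of one potential over one step. The tail sum in $C_k$ is the weight that makes the nonconvex potential telescope. For step sizes close to $1/(2L)$, the method is a perturbation of gradient descent, and the averaging weights do not affect the rate. We have not studied how many particles a filter needs to meet the conditions on the errors.

## Appendix A. Proofs

After a translation and the addition of a constant, we may assume $x^*=0$ and $f(x^*)=0$, so that $f\ge0$. By (3.1) and the Cauchy–Schwarz inequality, a step of size $s>0$ along any vector $-g$ satisfies
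$$
f(u-sg)\le f(u)-s\big(1-\tfrac{Ls}{2}\big)\|g\|^2+s\,\|g-\nabla f(u)\|\,\|g\|. \tag{A.1}
$$
By the updates, the gap $d_k=z_k-x_k$ satisfies $d_0=0$ and
$$
y_k-x_{k-1}=(1-\alpha_k)d_{k-1},\qquad d_k=(1-\alpha_k)d_{k-1}+(\lambda_k-\beta_k)g_k. \tag{A.2}
$$

### A.1. Proof of Theorem 1

**Part a).** By (A.2), $\|g_k-\nabla f(x_{k-1})\|\le\|\epsilon_k\|+L\|d_{k-1}\|$. The first line below is then (A.1) at $u=x_{k-1}$, combined with $2\lambda_k\|g_k\|\|d_{k-1}\|\le\lambda_k^2\|g_k\|^2+\|d_{k-1}\|^2$. The second is the convexity of $\|\cdot\|^2$, applied to (A.2) with weights $1-\alpha_k$ and $\alpha_k$:
$$
\begin{aligned}
f(x_k)&\le f(x_{k-1})+\tfrac L2\|d_{k-1}\|^2-\lambda_k(1-L\lambda_k)\|g_k\|^2+\lambda_k\|\epsilon_k\|\|g_k\|,\\
\|d_k\|^2&\le(1-\alpha_k)\|d_{k-1}\|^2+\alpha_k^{-1}(\lambda_k-\beta_k)^2\|g_k\|^2 .
\end{aligned}
$$
The weights $w_0=1$ and $w_k=\Gamma_k^{-1}\sum_{j=k}^N\Gamma_j$ satisfy $w_{k-1}=1+(1-\alpha_k)w_k$. Put
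$$
P_k=f(x_k)+\tfrac L2w_k\|d_k\|^2 .
$$
Adding $\frac L2w_k$ times the second line to the first gives
$$
P_k\le P_{k-1}-\lambda_kC_k\|g_k\|^2+\lambda_k\|\epsilon_k\|\|g_k\|.
$$
Since $P_0=f(x_0)$ and $P_N\ge0$, summation yields $\sum_{k\le N}\lambda_kC_k\|g_k\|^2\le f(x_0)+B$. This proves (3.2).

**Part b).** The first line below is (A.1) at $u=y_k$. The second is the tangent inequality for $f$ at $y_k$, evaluated at $y_k-\alpha_kx_{k-1}=(1-\alpha_k)z_{k-1}$, where $f$ is at most $(1-\alpha_k)f(z_{k-1})$ by convexity. The third expands a square and uses $\alpha_k\lambda_k\le\beta_k$:
$$
\begin{aligned}
f(z_k)&\le f(y_k)-\beta_k\big(1-\tfrac{L\beta_k}2\big)\|g_k\|^2+\beta_k\|\epsilon_k\|\|g_k\|,\\
f(y_k)&\le(1-\alpha_k)f(z_{k-1})+\alpha_k\langle g_k,x_{k-1}\rangle+\alpha_k\|\epsilon_k\|\|x_{k-1}\|,\\
\tfrac{\alpha_k}{2\lambda_k}\|x_k\|^2&\le\tfrac{\alpha_k}{2\lambda_k}\|x_{k-1}\|^2-\alpha_k\langle g_k,x_{k-1}\rangle+\tfrac{\beta_k}2\|g_k\|^2 .
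\end{aligned}
$$
Put
$$
V_0=\frac{\|x_0\|^2}{2\lambda_1},\qquad V_k=\frac{f(z_k)}{\Gamma_k}+\frac{\alpha_k\|x_k\|^2}{2\lambda_k\Gamma_k}.
$$
Add the three lines and divide by $\Gamma_k$. Since $\alpha_1=1$ and $\alpha_k/(\lambda_k\Gamma_k)$ is nonincreasing,
$$
V_k\le V_{k-1}-\frac{\beta_k(1-L\beta_k)}{2\Gamma_k}\|g_k\|^2+\frac{e_k}{\Gamma_k}. \tag{A.3}
$$
Summation yields
$$
\frac{f(z_N)}{\Gamma_N}+\sum_{k=1}^N\frac{\beta_k(1-L\beta_k)}{2\Gamma_k}\|g_k\|^2\le R.
$$
Both terms on the left are nonnegative, so both bounds in (3.3) follow. ∎

### A.2. Proof of Theorem 2

**Part a).** With $p_k=\alpha_{k+1}d_k$, the points $y_k$ follow a perturbed gradient descent:
$$
y_{k+1}=z_k-p_k=y_k-\beta\big(\nabla f(y_k)+\epsilon_k+p_k/\beta\big).
$$
Inequality (3.1), with $L$ increased to $1/\beta$, gives
$$
f(y_{k+1})\le f(y_k)-\tfrac\beta2\|\nabla f(y_k)\|^2+\tfrac\beta2\|\epsilon_k+p_k/\beta\|^2. \tag{A.4}
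$$
Define $G,H,E\ge0$ by
$$
G^2=\sum_{k\le N}\|g_k\|^2,\qquad H^2=\sum_{k\le N}\|\nabla f(y_k)\|^2,\qquad E^2=\sum_{k\ge1}\|\epsilon_k\|^2.
$$
By (A.2), $\|d_k\|\le\|d_{k-1}\|-\|p_{k-1}\|+\beta\|g_k\|/k$. Sum this, and use $\|p_N\|\le\|d_N\|$, the Cauchy–Schwarz inequality and $\sum_{k\ge2}k^{-2}<(5/6)^2$:
$$
\frac1\beta\sum_{k\le N}\|p_k\|\le\sum_{k\le N}\frac{\|g_k\|}k\le\|g_1\|+\tfrac56G.
$$
Now sum (A.4), recalling that $y_1=x_0$, and take square roots. The triangle inequality in $\ell^2$ and the bound $\|\cdot\|_{\ell^2}\le\|\cdot\|_{\ell^1}$ give
$$
G-E\le H\le\sqrt{2f(x_0)/\beta}+E+\|g_1\|+\tfrac56G.
$$
Thus $G$ and $H$ are bounded independently of $N$, and $m_N\le(G^2+H^2)/N=O(1/N)$.

**Part b).** Here $\Gamma_k=k^{-1-\delta}$, $\alpha_k/(\lambda_k\Gamma_k)=1/c$ and $\alpha_k\le2/k$. Hence $\alpha_k\lambda_k\le4ck^{\delta-1}\le\beta$ for all large $k$. The derivation of (A.3) uses $\alpha_k\lambda_k\le\beta_k$ only at the index $k$, so (A.3) holds for all large $k$. The coefficient of $\|g_k\|^2$ in it is $-\frac\beta4k^{1+\delta}$.

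Bound $e_k$ by means of
$$
\|\epsilon_k\|\|g_k\|\le\tfrac18\|g_k\|^2+2\|\epsilon_k\|^2,\qquad
\|x_{k-1}\|\le\frac c2+\frac{\|x_{k-1}\|^2}{2c}\le\frac c2+V_{k-1}.
$$
Then $U_k=1+V_k+\frac\beta8\sum_{j\le k}j^{1+\delta}\|g_j\|^2$ satisfies, for all large $k$,
$$
U_k\le(1+\eta_k)U_{k-1},\qquad \eta_k=2\beta k^{1+\delta}\|\epsilon_k\|^2+(2+c)k^\delta\|\epsilon_k\|.
$$
The hypothesis on the errors gives $\sum_k\eta_k<\infty$, so $U_k$ is bounded. Therefore $f(z_N)\le\Gamma_NU_N=O(N^{-1-\delta})$, and $\sum_kk^{1+\delta}\|g_k\|^2<\infty$.

Since $\sum_kk^{1+\delta}\|\epsilon_k\|^2$ is finite, so is $\sum_kk^{1+\delta}\|\nabla f(y_k)\|^2$. Finally, $\sum_{k\le N}k^{1+\delta}\ge N^{2+\delta}/3$, which gives $m_N=O(N^{-2-\delta})$. ∎
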